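# Exact Matching Suffices to Verify the $k$-means Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarkson, Horesh, Ito, Park and Ram showed that an attention-only transformer with explicit weights performs one iteration of Lloyd's algorithm per layer. We give a simpler proof, for the same architecture and weights, that follows one token at a time and forms no attention matrix. It rests on one fact: when a query occurs among the keys, limiting soft-max attention averages over the exact matches. This fact evaluates three of the four heads, and the remaining head is Lloyd's assignment rule by definition. The same argument covers repeated points, soft $k$-means, and the later construction with binary cluster labels. We also show that the original weights need the tacit assumption that nearest centers are unique, and that perturbing one matrix removes it.

## 1 Introduction

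Lloyd's algorithm [1] is the standard heuristic for $k$-means clustering. It alternates between selecting a nearest center for each point and averaging the points that made the same selection. Attention [2] also selects and averages, so it is natural to ask whether a transformer can run the algorithm exactly.

Clarkson et al. [3] answered this question with the *$k$-means transformer*, an encoder-decoder model with four attention heads per layer. They verify it through two block-matrix calculations. These are tied to Lloyd's algorithm by a lemma on the composition of two limiting soft-max operations, whose proof is omitted. Park et al. [4] later adapted the construction to a smaller embedding.

Here we observe that averaging a cluster and cancelling a residual connection are the same operation. In each case, a token collects the tokens that agree with it on one block of coordinates. Recognizing this removes both the matrix calculations and the composition lemma.

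**Contributions.**

- We prove the main theorem of [3] from a single two-line lemma (Theorem 2.1). Appendices A and B contain the whole proof, which uses no outside result.
- We obtain the soft $k$-means statement of [3] and the expressivity theorem of [4] from the same argument (Section 2.3).
- We show that the original weights can fail at a tie, and we prove the existence form of the theorem for every input, including those with ties (Section 2.4).

## 2 Results

We first fix the algorithm and the model. We then state the theorem, followed by three consequences of its proof.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$. The mean of a nonempty finite family, counted with multiplicity, is $\operatorname{avg}\{\cdots\}$. A *token* is a pair $(u,v)\in\mathbb R^d\times\mathbb R^k$, with *position* $u$ and *label* $v$. The two coordinate projections are
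$$P(u,v)=(u,0),\qquad L(u,v)=(0,v).$$
These are the matrices $I_{d+k}^{:d}$ and $I_{d+k}^{d+1:}$ of [3].

### 2.1 Lloyd's algorithm for $k$-means

The input consists of points $x_1,\dots,x_n\in\mathbb R^d$ and initial centers $c_1^{(0)},\dots,c_k^{(0)}\in\mathbb R^d$. Iteration $t\ge1$ computes
$$a_i^{(t)}=\arg\min_{j\in[k]}\|x_i-c_j^{(t-1)}\|^2,\qquad c_j^{(t)}=\arg\min_{c\in\mathbb R^d}\sum_{i:\,a_i^{(t)}=j}\|x_i-c\|^2. \tag{1}$$

The first rule defines $a_i^{(t)}$ only if the nearest center is unique. We return to ties in Section 2.4.

The second rule gives the mean of cluster $j$ when that cluster is nonempty. For an empty cluster every $c$ is a minimizer, and we take the mean of all the points.

### 2.2 The transformer and its correctness

The model in this subsection is that of [3], written for one query at a time.

**Tokens.** Point $i$ enters the encoder as $(x_i,0)$. Center $j$ enters the decoder as $(c_j^{(0)},e_j)$.

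**Attention.** A head has matrices $Q,K,V$ and a score $s(q,u)$. The score is either Euclidean, $-\|q-u\|^2$, or the dot product, $\langle q,u\rangle$. Given a query token $z$ and key tokens $z_1,\dots,z_m$, soft-max attention averages the values $Vz_r$ with weights proportional to $\exp(\gamma\, s(Qz,Kz_r))$. In the limit $\gamma\to\infty$, the top scores share the weight equally, so the head returns
$$\operatorname{avg}\{Vz_r:\ r\text{ maximizes }s(Qz,Kz_r)\}. \tag{2}$$

**Layers and weights.** Every layer uses the same four heads of the form (2).

| Head | Queries | Keys | Score | $Q=K$ | $V$ |
|---|---|---|---|---|---|
| 1 | points | centers | Euclidean | $P$ | $L$ |
| 2 | points | points | Euclidean | $P$ | $-L$ |
| 3 | centers | updated points | dot product | $L$ | $P$ |
| 4 | centers | centers | dot product | $L$ | $-P$ |

The encoder evaluates heads 1 and 2 in parallel and adds their outputs to each point token. The decoder then evaluates heads 3 and 4 in parallel and adds their outputs to each center token.

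**Theorem 2.1** (Clarkson et al. [3, Theorem 2.1]). *Let $n,d,k,T\ge1$, and suppose that nearest centers are unique in the first $T$ iterations of (1). Then, for every $t\in[T]$, the tokens after layer $t$ are*
$$\big(x_i,\ e_{a_i^{(t)}}\big)\quad(i\in[n]),\qquad \big(c_j^{(t)},\ e_j\big)\quad(j\in[k]).$$
*In particular, $T$ layers return the assignments and centers of $T$ iterations of Lloyd's algorithm.*

Uniqueness is implicit in [3], where the assignments are taken to be one-hot. Without it the statement is false (Section 2.4). We allow repeated points and empty clusters.

The proof notes that heads 2, 3 and 4 look for exact matches (Appendix A). In heads 2 and 4 a token finds itself, and in head 3 a center finds its cluster. Adding the outputs gives the theorem (Appendix B).

### 2.3 Other activations and labels

Soft $k$-means replaces (1) by
$$w_{ij}=\frac{\exp(-\gamma\|x_i-c_j\|^2)}{\sum_{j'}\exp(-\gamma\|x_i-c_{j'}\|^2)},\qquad c_j\leftarrow\frac{\sum_i w_{ij}x_i}{\sum_i w_{ij}}. \tag{3}$$
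Following [3], *linear attention* weights each value by its score divided by the sum of the scores.

**Corollary 2.1** (the soft case of [3, Theorem E.1]). *Give head 1 a finite $\gamma>0$, and give head 3 linear attention. Then, on every input, each layer performs (3).*

The proof of Theorem 2.1 tests labels only for equality, so they need not be one-hot.

**Corollary 2.2.** *Replace $e_1,\dots,e_k$ by distinct vectors $b_1,\dots,b_k\in\mathbb R^p$, and let $P,L$ be the coordinate projections of $\mathbb R^d\times\mathbb R^p$. Suppose that the $b_j$ are unit vectors, or that heads 3 and 4 use the Euclidean score. Then every layer at which nearest centers are unique performs (1), possibly with a different choice of center for an empty cluster.*

Binary labels with Euclidean scores give the model of Park et al. [4, Theorem 2.1], of width $d+\lceil\log_2k\rceil$. The labels $b_j=j$ give width $d+1$. With dot products in the decoder, labels on the unit circle give width $d+2$. These last two choices save coordinates at the cost of precision. Both corollaries are proved in Appendix C.

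### 2.4 Clustering with ties

Take the points $-1,0,1$ on the line, with initial centers $-1,1$. The encoder labels the points $e_1$, $(e_1+e_2)/2$ and $e_2$. In head 3, the first center sees the scores $1,\tfrac12,0$ and the second sees $0,\tfrac12,1$. Both ignore the middle point, so the centers remain $(-1,1)$. Lloyd's algorithm gives $(-\tfrac12,1)$ or $(-1,\tfrac12)$, depending on how the tie is broken. Thus no tie-breaking convention extends Theorem 2.1 to all inputs.

Theorem E.1 of [3] asserts only that suitable weights *exist* for a given input. That form does hold without exception.

**Corollary 2.3.** *Replace the key matrix of head 1 by $(u,v)\mapsto(u,\varepsilon Dv)$, where $D=\operatorname{diag}(1,\dots,k)$. For every input and all sufficiently small $\varepsilon>0$, the conclusion of Theorem 2.1 holds for all $t\ge1$, with ties in (1) going to the lowest index. The single value $\varepsilon=1/(kN^2)$ works for all inputs with integer coordinates and at most $N$ points.*

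The proof is in Appendix D.

## 3 Discussion

The architecture, its weights, and the idea of erasing the old state through self-attention are all due to Clarkson et al. [3]. Our contribution is to the verification. Their proof works with the matrix $\mathrm{DP}(C,X)$ of negative squared distances and the column-wise limiting soft-max $\sigma_\infty$. It uses a zero-padding identity for $\mathrm{DP}$, two chains of block-matrix equalities, and three separate facts:

1. $\sigma_\infty(\mathrm{DP}(X,X))=I_n$, which holds for distinct points;
2. $\sigma_\infty(I_k)=I_k$;
3. $X\sigma_\infty\big(\sigma_\infty(\mathrm{DP}(C,X))^\top\big)$ is the matrix of new centers.

The third is their Lemma D.1, which is illustrated by an example and left unproved. Our Lemma A.1 does the work of all three, and each matrix chain becomes a sum of three pairs. Park et al. [4] describe their proof as a similar construction, modified for binary labels. With exact matching, one proof serves both kinds of label.

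The general tools are familiar. Reading attention as selection followed by averaging, including selection by equality, is the viewpoint of the RASP language of Weiss et al. [5]. Liu et al. [6] note that a head that selects its own position can reproduce a residual connection. Yang et al. [7] collect constructions for lookup by attention and for breaking ties with a small bias. Lemma A.1 is an elementary instance of such a lookup, and Corollary 2.3 adapts that tie-breaking device. We claim neither device as new.

The link between attention and clustering also predates [3]. Li et al. [8] observed that their expectation-maximization attention becomes $k$-means in the zero-temperature limit. He et al. [9] studied transformers in relation to Lloyd's algorithm on Gaussian mixtures.

**Limitations.** As in [3], the hard clustering results assume exact arithmetic and limiting soft-max attention. For arbitrary real inputs, the $\varepsilon$ of Corollary 2.3 depends on the input. The transformer moves the center of an empty cluster, as (1) permits, so it differs from implementations that keep the old center. We do not revisit the other architectures or the training experiments of [3].

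## 4 Conclusion

A layer of the $k$-means transformer consists of one nearest-center search and three searches for exact matches. This description proves its correctness in a few lines. It also shows why the encoding of cluster labels is immaterial and why ties need separate care.

# Appendix

## A Attention with an Exact Match

Say that a key token $z_r$ *matches* the query $z$ if $Kz_r=Qz$.

**Lemma A.1.** *Suppose a head uses the Euclidean score, or uses the dot product with every $Kz_r$ a unit vector. If some key matches the query, then the head returns the average of $Vz_r$ over the matching keys.*

*Proof.* We have $-\|q-u\|^2\le0$, with equality exactly when $u=q$. For unit vectors, $\langle q,u\rangle=1-\tfrac12\|q-u\|^2$ has the same maximizers. Apply (2). ∎

## B Lloyd's Iteration, One Token at a Time

*Proof of Theorem 2.1.* Suppose a layer receives tokens $(x_i,y_i)$ and $(c_j,e_j)$, where equal points carry equal labels. This holds initially, with $y_i=0$. Let $a_i$ be the index of the center nearest to $x_i$.

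*Encoder.* For point $i$, head 1 selects center $a_i$ by definition. The matches in head 2 are the token $(x_i,y_i)$ and any copies of it. By Lemma A.1, the new token is
$$(x_i,y_i)+(0,e_{a_i})-(0,y_i)=(x_i,e_{a_i}). \tag{4}$$

*Decoder.* All labels are now unit vectors. For center $j$, the matches in head 3 are the points with $a_i=j$; let $m_j$ be their mean. If there are none, every score is zero and head 3 averages all the points; let $m_j$ be that mean instead. The only match in head 4 is center $j$ itself. By Lemma A.1, the new token is
$$(c_j,e_j)+(m_j,0)-(c_j,0)=(m_j,e_j). \tag{5}$$

Equations (4) and (5) are one iteration of (1). Equal points again carry equal labels, so induction on the layer completes the proof. ∎

## C Soft Assignments and General Labels

*Proof of Corollary 2.1.* Head 1 now returns $(0,\sum_jw_{ij}e_j)$. Equal points receive equal outputs, and the centers keep their labels $e_j$. Hence heads 2 and 4 cancel the old label and the old center at every layer, as in Appendix B. In head 3, center $j$ gives point $i$ the score $w_{ij}>0$. Linear attention therefore returns $\big(\sum_iw_{ij}x_i/\sum_iw_{ij},\,0\big)$, as (3) requires. ∎

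*Proof of Corollary 2.2.* Read $b_j$ for $e_j$ in Appendix B. At every layer, equal points receive equal labels and the centers keep theirs. When nearest centers are unique, (4) gives point $i$ the label $b_{a_i}$. Either hypothesis then makes Lemma A.1 applicable in the decoder. The matches are unchanged, because $b_{j'}=b_j$ exactly when $j'=j$. For an empty cluster, head 3 returns $(c,0)$ for some $c$, which (1) permits. ∎

## D Breaking Ties

*Proof of Corollary 2.3.* Let $F$ be the finite set consisting of the initial centers and the means of all nonempty subfamilies of the points. Let $\Delta$ be the least positive value of
$$\|x_i-c\|^2-\|x_i-c'\|^2\qquad(i\in[n],\ c,c'\in F),$$
or $1$ if there is no positive value. Choose $\varepsilon>0$ with $\varepsilon^2k^2\le\Delta$.

Suppose the current centers lie in $F$, as they do initially. In head 1, point $i$ gives center $j$ the score
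$$-\|x_i-c_j\|^2-\varepsilon^2j^2.$$
Any two penalties $\varepsilon^2j^2$ differ by less than $\Delta$, so they reverse no strict comparison of distances. Among equally near centers, they favor the lowest index. Head 1 thus selects exactly the lowest-indexed nearest center. With this choice of $a_i$, equations (4) and (5) hold unchanged. The new centers lie in $F$, so the induction continues through every layer.

For integer inputs, each element of $F$ is an integer vector divided by some $m\in[n]$. Each difference above is then an integer divided by $(mm')^2$, with $m,m'\le n\le N$. Hence $\Delta\ge N^{-4}$, and $\varepsilon=1/(kN^2)$ suffices. ∎

**Remark D.1.** In [4], the label $b_j$ is the binary expansion of $j-1$. For $k\ge2$, take $D$ to be the linear map that writes the value of this expansion in the first label coordinate and zeros elsewhere. The penalty becomes $\varepsilon^2(j-1)^2$, and the proof above applies with Corollary 2.2. For $k=1$ there are no ties. The existence theorem of [4] therefore also holds on every input.
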